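\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{When does least squares reliably approximate the best linear estimator?\\
A necessary and sufficient condition for sub-Gaussian tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear minimum mean squared error (LMMSE) estimator can be learned from samples by least squares. Holler proved an exponential tail bound for the resulting error when the data are sub-Gaussian, the estimation error is conditionally sub-Gaussian, and the misspecification is bounded. We replace these three hypotheses by a variance bound and a weighted Chebyshev inequality, and show that this condition is necessary and sufficient for least squares to have sub-Gaussian tails at all sample sizes and confidence levels. The condition determines the best sub-Gaussian parameter of the combined out-of-sample and in-sample error up to absolute constants, in all dimensions. For a scalar parameter, the same is true of the out-of-sample error alone. The data need only two moments. We also show that Holler's bound holds, with smaller constants and in terms of the smallest sample eigenvalue, when his hypothesis on the data is deleted.
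\end{abstract}

\noindent 2020 Mathematics Subject Classification.\quad 62J05, 62H12, 60E15, 60F10

\section{Introduction}

In a statistical linear inverse problem, a random parameter $X\in\R^N$ is to be recovered from data $Y=AX+Z\in\R^M$, where the noise $Z$ is independent of $X$. The linear map $f$ that minimizes $\mathrm{MSE}(f)=\EE\|f(Y)-X\|^2$ is the LMMSE estimator $f_*$. We write
\[
E:=X-f_*(Y),\qquad C_{EE}:=\EE[EE^\top],\qquad C_{YY}:=\EE[YY^\top],\qquad \zeta:=C_{YY}^{-1/2}Y .
\]
When the model is unknown, one replaces $f_*$ by the least squares estimator $\hat f$ fitted to $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Its approximation error and its in-sample approximation error are
\[
\cR:=\EE_Y\|\hat f(Y)-f_*(Y)\|^2,\qquad \hR:=\frac1n\sum_{i=1}^n\|\hat f(Y_i)-f_*(Y_i)\|^2 .
\]
Since $\mathrm{MSE}(\hat f)=\tr C_{EE}+\cR$, a tail bound for $\cR$ tells us how many samples guarantee that $\mathrm{MSE}(\hat f)\le(1+\varepsilon)\tr C_{EE}$ with probability $1-\delta$.

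The main theorem of Holler \cite{Holler} is such a tail bound. It has three hypotheses.
\begin{enumerate}[label=(H\arabic*)]
\item For a matrix $C$, almost surely, $\EE[\exp(\alpha^\top(E-\EE[E\mid Y]))\mid Y]\le\exp(\alpha^\top C\alpha/2)$ for all $\alpha\in\R^N$.
\item For a vector $\mu$, almost surely, $|\EE[E\mid Y]_j|\le\mu_j$ for $1\le j\le N$.
\item The vector $\zeta$ is $\rho$-sub-Gaussian: $\EE\exp(u^\top\zeta)\le\exp(\rho^2\|u\|^2/2)$ for all $u\in\R^M$.
\end{enumerate}
Suppose that $\sqrt{\lambda_0}:=1-c\rho^2(\sqrt M+\sqrt t)/\sqrt n$ is positive, where $c$ is an absolute constant. The theorem states that, with probability at least $1-3e^{-t}-Ne^{-s}$,
\begin{multline}\label{eq:holler}
n\cR\le\frac{M\tr C+2\sqrt{M\tr(C^2)t}+2\|C\|t}{\lambda_0}\\
+\frac{3\rho^2\|\mu\|^2(M+2\sqrt{Ms}+2s)}{2\lambda_0^2}\Bigl(1+\frac{2\vartheta\|C\|\sqrt t}{\sqrt{M\tr(C^2)}}\Bigr),
\end{multline}
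with an explicit factor $\vartheta\ge1$.

These hypotheses exclude simple models. If $M=N=A=1$, $X$ is bounded and $Z$ is Gaussian, then $\EE[X\mid Y]$ is bounded and $f_*(Y)$ is not, so (H2) fails. A single data channel with heavy-tailed noise violates (H3).

To find out what is really needed, we separate the tail of the error from the conditioning of the sample, which we measure by
\[
\lambda:=\min\Bigl\{1,\ \lambda_{\min}\Bigl(\frac1n\sum_{i=1}^n\zeta_i\zeta_i^\top\Bigr)\Bigr\}.
\]
For every law of $Y$, the probability that $\lambda<1/2$ is exponentially small in $n$; see Lemma~\ref{lem:lower}. We say that an error $\mathcal L\in\{\cR,\cR+\hR\}$ has \emph{sub-Gaussian tails with parameter $\kappa>0$} if there is $a\ge0$ such that
\begin{equation}\label{eq:sg}
\PP\bigl(\lambda\ge1/2,\ n\mathcal L>a+\kappa^2t\bigr)\le2e^{-t}\qquad\text{for all $n\ge1$ and $t\ge0$.}
\end{equation}

\begin{question}[The exact condition]\label{q:one}
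For which laws of $(X,Y)$ does the error of the least squares estimator have sub-Gaussian tails, and what is the best parameter?
\end{question}

\begin{question}[The role of the data]\label{q:two}
How much of the explicit bound \eqref{eq:holler} remains true without (H3)?
\end{question}

\subsection{The general model}

For a nonzero matrix $U\in\R^{M\times N}$, let
\[
r_U:=\max\{\|U^\top\zeta\|,\|U\|_F\},\qquad E_U:=\zeta^\top UE/r_U .
\]
Thus $E_U$ is the component of $E$ in the direction of the prediction $U^\top\zeta$, damped when this prediction is smaller than its root mean square $\|U\|_F$.

\begin{defn}[Admissible scale]\label{def:adm}
A number $\sigma>0$ is \emph{admissible} if, for all $U$ with $\|U\|_F=1$ and all $x\ge1$,
\begin{equation}\label{eq:adm}
\EE(\zeta^\top UE)^2\le\sigma^2\qquad\text{and}\qquad
\EE\bigl[\one\{r_U\ge x\}\exp(E_U^2/\sigma^2)\bigr]\le2/x^2 .
\end{equation}
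The associated \emph{effective dimension} is
\[
d:=\min\Bigl\{N,\ 1+\ln\bigl(M^{-1}\EE\bigl[\|\zeta\|^2\exp(\|E\|^2/\sigma^2)\bigr]\bigr)\Bigr\}\in[1,N].
\]
\end{defn}

Chebyshev's inequality always gives $\PP(r_U\ge x)\le1/x^2$. The second condition in \eqref{eq:adm} asks that this inequality survive an exponential weight, up to a factor of two. It does not require any moment of $Y$ beyond the second.

Our main result answers Question~\ref{q:one}. If $\sigma$ is admissible, then, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:intro-main}
\cR+\hR\le2\cdot10^4\,\frac{\sigma^2(Md+t)}{\lambda^2n};
\end{equation}
see Theorem~\ref{thm:main}. Conversely, if $\cR$ has sub-Gaussian tails, then an admissible scale exists; see Theorem~\ref{thm:converse}. The smallest admissible scale equals the best parameter for $\cR+\hR$ up to absolute constants. If $N=1$, it also equals the best parameter for $\cR$ up to absolute constants.

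Under (H1) and (H2) one can take $\sigma^2=4(\|C\|+\|\mu\|^2)$, and then $\sigma^2d\le6(\tr C+\|\mu\|^2)$. Hence \eqref{eq:intro-main} keeps the distinction between the trace and the spectral norm of $C$ that is present in \eqref{eq:holler}. It also covers every inverse problem whose whitened prior and noise are $\rho$-sub-Gaussian. For these problems, a constant multiple of $\rho^2\ln(2\rho)(M+\ln(3/\delta))(1+1/\varepsilon)$ samples is enough, whatever the forward operator and without (H1) or (H2); see Corollary~\ref{cor:inverse}.

\subsection{The model with bounded misspecification}

The answer to Question~\ref{q:two} is that (H3) is needed only to bound $\lambda$ from below. By Theorem~\ref{thm:bounded}, the hypotheses (H1) and (H2) alone imply \eqref{eq:holler} with $\lambda$ in place of $\lambda_0$, with $\vartheta=1$, and with
\[
M+3\sqrt{Ms}+\tfrac94s\qquad\text{in place of}\qquad\rho^2\bigl(\tfrac32M+3\sqrt{Ms}+3s\bigr).
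\]
The failure probability is $e^{-t}+e^{-s}$, which no longer involves $N$. The coefficient $1$ of $M$ is optimal, and the coefficient $9/4$ of $s$ cannot be lowered below $2$.

\subsection{Related work}

For a scalar response, Hsu, Kakade and Zhang \cite{HKZ} obtain exponential tails under boundedness conditions on the whitened data and the misspecification. Oliveira \cite{Oliveira}, Lecu\'e and Mendelson \cite{LM}, and Ziemann, Tu, Pappas and Matni \cite{ZTPM} assume only a few moments, and \cite{ZTPM} allows vector responses. In these results the error bound or the required sample size is polynomial in $1/\delta$. For independent Gaussian errors, least squares is exactly minimax in expectation \cite{Mourtada} and in quantiles \cite{EME}. Under heavy tails, logarithmic dependence on $1/\delta$ is usually obtained by changing the estimator; see \cite{LugMen,EME}.

The closest predecessor of our upper bounds is due to Liang, Rakhlin and Sridharan \cite{LRS}; see also \cite{KRV} for bounded classes. For $N=1$, and assuming that the fourth and second moments of the marginals of $Y$ are comparable, they control $\cR$ by a Rademacher chaos whose mean is a leverage-weighted sum of the $E_i^2$. For bounded scalar errors, their argument already shows that exponential tails do not require exponential moments of $Y$. We need no fourth moments, and we allow unbounded vector-valued errors. Above all, we identify a condition that is also necessary. We are not aware of an earlier characterization of this kind.

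Several of our tools are known. Self-normalized bounds such as that of \cite{APS} assume conditionally centered errors and contain a log-determinant; Proposition~\ref{prop:self} has neither feature. The recursion in Lemma~\ref{lem:rec} comes from online regression and linear bandits \cite{AW,DHK}; see \cite{CQRZ} for a recent account. Normalizing by an observed plus an expected variation goes back at least to \cite{PKL,BT}, and Gaussian mixtures are used as in \cite{PKL}. Bounds for leverage scores relative to a random subsample appear in \cite{Cohen}, and relative to a pilot sample in \cite{JZLC}. The converse combines the change of measure from the lower bound in Sanov's theorem \cite{DZ} with a Grothendieck-type reweighting, used in robust statistics in \cite{SCV}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and recalls two standard estimates. Section~\ref{sec:upper} proves the tail bounds, and Section~\ref{sec:converse} proves that admissibility is necessary. Section~\ref{sec:cons} verifies admissibility in concrete models and derives sample sizes.

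\section{Preliminaries}\label{sec:prelim}

We assume only that $X$ and $Y$ are square integrable and that $C_{YY}$ is invertible. No proof uses the structure $Y=AX+Z$, except that of Corollary~\ref{cor:inverse}. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, $\preceq$ is the Loewner order, and $x_+=\max\{x,0\}$.

\subsection{The least squares problem}

By the definitions of $\zeta$ and $f_*$, we have $\EE[\zeta\zeta^\top]=I$ and $\EE[\zeta E^\top]=0$. Let
\[
S:=\sum_{i=1}^n\zeta_i\zeta_i^\top,\qquad G:=\sum_{i=1}^n\zeta_iE_i^\top .
\]
If $\lambda>0$, then $\hat f$ is unique and $\hat f(Y)-f_*(Y)=\Delta^\top\zeta$ with $\Delta:=S^{-1}G$. Therefore
\begin{equation}\label{eq:errors}
\cR=\|\Delta\|_F^2=\tr(G^\top S^{-2}G),\qquad n\hR=\tr(G^\top S^{-1}G).
\end{equation}
An upper bound with $\lambda$ in a denominator is regarded as true when $\lambda=0$.

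\subsection{Two standard estimates}

The first estimate is a variant of the inequality of Hsu, Kakade and Zhang \cite{HKZq}, with the same proof.

\begin{lem}[Squared norms of sub-Gaussian vectors]\label{lem:quad}
Let $V$ have mean $v$ and satisfy $\EE\exp(\alpha^\top(V-v))\le\exp(\alpha^\top\Gamma\alpha/2)$ for all $\alpha$, where $\Gamma\succeq0$. If $\theta\ge0$ and $2\theta\|\Gamma\|<1$, then
\begin{equation}\label{eq:mgf}
\ln\EE e^{\theta\|V\|^2}\le\frac{\theta(\tr\Gamma+\|v\|^2)}{1-2\theta\|\Gamma\|}.
\end{equation}
Moreover, with $\nu:=\tr(\Gamma^2)+2\|\Gamma\|\|v\|^2$, we have $\|V\|^2\le\tr\Gamma+\|v\|^2+2\sqrt{\nu t}+2\|\Gamma\|t$ with probability at least $1-e^{-t}$.
\end{lem}

\begin{proof}
For an independent standard Gaussian vector $g$,
\[
\EE e^{\theta\|V\|^2}=\EE e^{\sqrt{2\theta}g^\top V}\le\EE e^{\sqrt{2\theta}g^\top v+\theta g^\top\Gamma g}
=\det(I-2\theta\Gamma)^{-1/2}e^{\theta v^\top(I-2\theta\Gamma)^{-1}v}.
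\]
Since $-\frac12\ln(1-2x)\le x+x^2/(1-2x)$ on $[0,1/2)$, the logarithm of the right-hand side is at most $\theta(\tr\Gamma+\|v\|^2)+\theta^2\nu/(1-2\theta\|\Gamma\|)$. This gives \eqref{eq:mgf}, because $\nu\le2\|\Gamma\|(\tr\Gamma+\|v\|^2)$. The tail bound is the Chernoff bound for sub-gamma variables \cite[Section~2.4]{BLM}.
\end{proof}

The second estimate is a truncation bound for $\lambda$. Sharper results under moment conditions are given in \cite{KM,Oliveira}.

\begin{lem}[Smallest sample eigenvalue]\label{lem:lower}
Let $\eta\in(0,1)$ and $L\ge1$ be such that $\EE((u^\top\zeta)^2-L)_+\le\eta$ for all unit vectors $u$. Then $\lambda\ge1-\eta-9\sqrt{L(M+t)/n}$ with probability at least $1-e^{-t}$.
\end{lem}

Such an $L$ exists for every law and every $\eta$, since $\EE(\|\zeta\|^2-L)_+\to0$ as $L\to\infty$.

\begin{proof}
We may assume that $t\le n$. Let $g(z)=\min\{z^2,L\}$ and
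\[
V=\sup_{\|u\|=1}\sum_{i=1}^n\bigl(\EE g(u^\top\zeta)-g(u^\top\zeta_i)\bigr),
\]
so that $\lambda_{\min}(S)\ge n(1-\eta)-V$. The function $g$ is $2\sqrt L$-Lipschitz, so symmetrization and contraction give $\EE V\le4\sqrt{LnM}$. The summands are centered, are at most $1$, and have variance at most $L$. For such a supremum, Bousquet's inequality \cite{Bousquet} states that $V\le\EE V+\sqrt{2t(nL+2\EE V)}+t/3$ with probability at least $1-e^{-t}$. This bound is at most $2\EE V+\sqrt{2nLt}+4t/3\le9\sqrt{nL(M+t)}$.
\end{proof}

\section{Tail bounds for the approximation error}\label{sec:upper}

\subsection{Self-normalized sums}

Under our hypotheses, $G$ may have only two moments. A sample that makes $G$ large also makes $S$ large, however, and we exploit this by studying
\[
T(H,B):=\tr(H^\top B^{-1}H)\qquad\text{for $H\in\R^{M\times N}$ and $B\succ0$.}
\]
We insert the samples one at a time, and add a multiple of the identity to $B$ at each step.

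\begin{lem}[Inserting a sample]\label{lem:rec}
Let $\gamma>0$, $z\in\R^M$ and $v\in\R^N$. Put $U=(B+\gamma I)^{-1}H$ and $h=z^\top(B+\gamma I)^{-1}z$. Then
\[
T(H+zv^\top,B+\gamma I+zz^\top)\le T(H,B)-\gamma\|U\|_F^2+\|v\|^2-\frac{\|v-U^\top z\|^2}{1+h}.
\]
\end{lem}

\begin{proof}
Let $B'=B+\gamma I$ and $p=U^\top z$. By the Sherman--Morrison formula, the left-hand side equals
\[
T(H,B')+2p^\top v+h\|v\|^2-\frac{\|p+hv\|^2}{1+h}=T(H,B')+\|v\|^2-\frac{\|v-p\|^2}{1+h}.
\]
Since $B$ and $B'$ commute, $B^{-1}-B'^{-1}=\gamma B^{-1}B'^{-1}\succeq\gamma B'^{-2}$. Hence $T(H,B')\le T(H,B)-\gamma\|U\|_F^2$.
\end{proof}

The upper bound uses admissibility only through the next lemma.

\begin{lem}[Exponential moment of an increment]\label{lem:one}
Let $\sigma$ be admissible and $\theta=1/(4\sigma^2)$. For every $U\in\R^{M\times N}$ and every function $w$ of $(\zeta,E)$ with values in $[0,1]$,
\[
\EE\exp\Bigl(\theta\bigl[\|E\|^2-(1-w)\|E-U^\top\zeta\|^2-2w\|E\|^2\bigr]\Bigr)\le\exp\bigl(33\,\theta\|U\|_F^2\bigr).
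\]
\end{lem}

\begin{proof}
The case $U=0$ is trivial. After dividing $E$ and $U$ by $2\sigma$, we may assume that $\sigma=1/2$ and $\theta=1$. Write $r=r_U$, $y=E_U$ and $\varphi=\min\{y^2,2ry+r^2\}$. The exponent on the left-hand side is the convex combination
\[
(1-w)\bigl(2ry-\|U^\top\zeta\|^2\bigr)+w\bigl(-\|E\|^2\bigr).
\]
We have $r^2\le\|U^\top\zeta\|^2+\|U\|_F^2$ and $|y|\le\|E\|$. Both $2ry-r^2$ and $-y^2$ are at most $\varphi$. So the exponent is at most $\varphi+\|U\|_F^2$, and it suffices to show that $\EE e^\varphi\le1+32\|U\|_F^2$.

We claim that
\begin{equation}\label{eq:pointwise}
e^\varphi\le1+2ry+4r^2y^2+2r^2+\tfrac92\min\{r^3,1\}e^{4y^2}.
\end{equation}
For $r\ge1$ this holds because $\varphi\le y^2$ and $1+2ry+4r^2y^2\ge0$. For $r<1$, put $z=2ry+r^2$ and $k=2|y|+1$. Taylor's formula gives $e^\varphi\le1+z+z^2/2+|z|^3e^{|z|}/6$. Here $z^2/2\le4r^2y^2+r^2$. From $|z|\le rk\le k$ and $k^3\le27e^{k-3}$ we get
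\[
|z|^3e^{|z|}/6\le\tfrac92r^3e^{4|y|-1}\le\tfrac92r^3e^{4y^2}.
\]
This proves \eqref{eq:pointwise}.

We now take expectations. We have $\EE[ry]=\EE[\zeta^\top UE]=0$ and $2\EE r^2\le4\|U\|_F^2$. The first condition in \eqref{eq:adm} gives $4\EE[r^2y^2]\le\|U\|_F^2$. By homogeneity, the second gives
\[
\EE[\one\{r\ge x\}e^{4y^2}]\le2\|U\|_F^2/x^2
\]
for $x\ge\|U\|_F$. This extends to all $x>0$, since $r\ge\|U\|_F$. Consequently
\[
\EE\bigl[\min\{r^3,1\}e^{4y^2}\bigr]=\int_0^13x^2\,\EE\bigl[\one\{r\ge x\}e^{4y^2}\bigr]\,dx\le6\|U\|_F^2 .
\]
Altogether, $\EE e^\varphi\le1+(1+4+27)\|U\|_F^2$.
\end{proof}

The two lemmas bound $T$ by a weighted sum of the $\|E_i\|^2$. If all samples are inserted in a single pass, the weights need not sum to $O(M)$. We avoid this by using each part of the sample to regularize the other part, and then averaging over all partitions. From now on let
\[
\beta:=67n,\qquad\bar\ell:=\min\{1,\|\zeta\|^2/\beta\},\qquad\bar\ell_i:=\min\{1,\|\zeta_i\|^2/\beta\}.
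\]

\begin{prop}[Self-normalized bound]\label{prop:self}
Let $\sigma$ be admissible. There are random weights $\ell_i$ with $0\le\ell_i\le\bar\ell_i/2$ and $\sum_i\ell_i\le M$ such that
\[
\EE\exp\Bigl(\frac1{16\sigma^2}\Bigl[T(G,S+100nI)-8\sum_{i=1}^n\ell_i\|E_i\|^2\Bigr]\Bigr)\le1 .
\]
\end{prop}

\begin{proof}
Let $\theta=1/(4\sigma^2)$. For $J\subseteq\{1,\dots,n\}$, let $S_J$ and $G_J$ be the sums that define $S$ and $G$, restricted to $J$. For $i\in J$ let $\ell_i(J)=\zeta_i^\top(\beta I+S_J)^{-1}\zeta_i$. Then
\begin{equation}\label{eq:lev}
\ell_i(J)\le\bar\ell_i,\qquad\sum_{i\in J}\ell_i(J)=\tr\bigl((\beta I+S_J)^{-1}S_J\bigr)\le M .
\end{equation}

\paragraph{One part of the sample.}
Fix $J$ and condition on the samples in its complement $J^c$. Start from $H=0$ and $B=\beta I+S_{J^c}$. For each $i\in J$ in turn, set $h_i=\zeta_i^\top(B+33I)^{-1}\zeta_i$ and $w_i=h_i/(1+h_i)$, and then replace $(H,B)$ by $(H+\zeta_iE_i^\top,B+33I+\zeta_i\zeta_i^\top)$.

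The pair $(H,B)$ before this step is independent of $(\zeta_i,E_i)$, and $1-w_i=1/(1+h_i)$. Lemma~\ref{lem:rec} with $\gamma=33$ and Lemma~\ref{lem:one} therefore show that
\[
\exp\Bigl(\theta\Bigl[T(H,B)-2\sum_{i\text{ inserted}}w_i\|E_i\|^2\Bigr]\Bigr)
\]
is a supermartingale with initial value $1$. At the end, $H=G_J$ and $B\preceq S+100nI$. At every step $B\succeq\beta I+S_{J^c}$, so the Sherman--Morrison formula gives $w_i\le\ell_i(J^c\cup\{i\})$. With
\[
T_J:=T(G_J,S+100nI),\qquad D_J:=\sum_{i\in J}\ell_i(J^c\cup\{i\})\|E_i\|^2,
\]
we conclude that $\EE\exp(\theta[T_J-2D_J])\le1$.

\paragraph{Averaging over partitions.}
Since $T(G,S+100nI)\le2T_J+2T_{J^c}$, the Cauchy--Schwarz inequality yields
\[
\EE\exp\bigl(\tfrac\theta4[T(G,S+100nI)-4D_J-4D_{J^c}]\bigr)\le1 .
\]
By Jensen's inequality, this remains true when the exponent is replaced by its average over all $2^n$ sets $J$. The map $J\mapsto J^c\cup\{i\}$ permutes the sets that contain $i$. Hence the averages of $D_J$ and $D_{J^c}$ both equal $\sum_i\ell_i\|E_i\|^2$, where $\ell_i:=2^{-n}\sum_{J\ni i}\ell_i(J)$. The stated properties of the weights follow from \eqref{eq:lev}.
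\end{proof}

It remains to control the samples with unusually large $\|E_i\|$.

\begin{lem}[Large errors]\label{lem:diag}
Let $\sigma$ be admissible and $q:=\frac1{12}\bar\ell\,(\|E\|^2/\sigma^2-6d)_+$. Then $\EE e^q\le e^{Md/n}$.
\end{lem}

\begin{proof}
Suppose first that $d<N$, and let $y=(\|E\|^2/\sigma^2-d)_+$. By convexity,
\[
e^q\le e^{\bar\ell y}\le1+\bar\ell(e^y-1)\le1+n^{-1}\|\zeta\|^2\exp(\|E\|^2/\sigma^2-d).
\]
By the definition of $d$, the expectation of the right-hand side is at most $1+M/n$.

Suppose now that $d=N$. For integers $j\ge0$ let $\beta_j=2^j\beta$ and $h_j=\|\zeta\|^2/\beta_j$. Take $w=0$ in Lemma~\ref{lem:one}, multiply by $\exp(-\theta\beta_j\|U\|_F^2)$, and integrate over $U\in\R^{M\times N}$. Evaluating the Gaussian integrals gives
\[
\EE\Bigl[(1+h_j)^{-N/2}\exp\Bigl(\frac{\theta\|E\|^2h_j}{1+h_j}\Bigr)\Bigr]\le(1-33/\beta_j)^{-MN/2}\le e^{33MN/\beta_j},
\]
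where the last step uses $33/\beta_j\le1/2$. Let $\Psi_j=\theta\|E\|^2h_j/(1+h_j)-Nh_j/2$. Then $\EE e^{\Psi_j}\le e^{33MN/\beta_j}$. Since $\Psi_j\ge-Nh_j/2$, we also have $e^{(\Psi_j)_+}\le e^{\Psi_j}+Nh_j/2$. It follows that
\[
\EE e^{(\Psi_j)_+}\le e^{33MN/\beta_j}+\frac{MN}{2\beta_j}\le\exp\bigl(2^{-j-1}MN/n\bigr).
\]

We have $q=\bar\ell\,(\theta\|E\|^2/3-N/2)_+$. Consider the least $j$ with $h_j\le1$. If $j=0$, then $\bar\ell=h_0$; otherwise $\bar\ell=1$ and $h_j>1/2$. In both cases $q\le(\Psi_j)_+$. As $x\mapsto e^x-1$ is superadditive on $[0,\infty)$, we obtain
\[
\EE e^q-1\le\sum_{j\ge0}\bigl(\exp(2^{-j-1}MN/n)-1\bigr)\le e^{MN/n}-1 .\qedhere
\]
\end{proof}

\subsection{Main results}

\begin{thm}[Tail bound for the approximation error]\label{thm:main}
Let $\sigma$ be admissible, with effective dimension $d$. For all $n\ge1$ and $t\ge0$, with probability at least $1-2e^{-t}$,
\[
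\cR+\hR\le2\cdot10^4\,\frac{\sigma^2(Md+t)}{\lambda^2n}.
\]
\end{thm}

\begin{proof}
Let $q_i$ be the variable of Lemma~\ref{lem:diag} for the $i$th sample. By Proposition~\ref{prop:self}, Lemma~\ref{lem:diag} and Markov's inequality, with probability at least $1-2e^{-t}$ we have both
\[
T(G,S+100nI)\le8\sum_i\ell_i\|E_i\|^2+16\sigma^2t\qquad\text{and}\qquad\sum_iq_i\le Md+t .
\]
Since $\ell_i\le\bar\ell_i/2$, we have $\ell_i\|E_i\|^2\le6\sigma^2(d\ell_i+q_i)$. Together with $\sum_i\ell_i\le M$, this gives
\[
T(G,S+100nI)\le\sigma^2(96Md+64t).
\]
If $\lambda>0$, every eigenvalue $x$ of $S$ satisfies $x\ge\lambda n$, and hence $(x+n)(x+100n)/x^2\le202/\lambda^2$. By \eqref{eq:errors},
\[
n(\cR+\hR)=\tr\bigl(G^\top S^{-2}(S+nI)G\bigr)\le202\lambda^{-2}\,T(G,S+100nI).
\]
The claim follows because $202\cdot96\le2\cdot10^4$.
\end{proof}

We have not optimized the constant in Theorem~\ref{thm:main}. When the misspecification is bounded, the same recursion gives constants that are optimal or nearly so.

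\begin{thm}[Tail bound under bounded misspecification]\label{thm:bounded}
Assume that \textup{(H1)} holds with $C\succeq0$, and that $\|\EE[E\mid Y]\|\le b$ almost surely. For $n\ge1$ and $s,t>0$, let
\[
W:=b^2\bigl(\sqrt M+\tfrac32\sqrt s\bigr)^2/\lambda^2 .
\]
Then, with probability at least $1-e^{-t}-e^{-s}$,
\begin{equation}\label{eq:bounded}
n\cR\le\frac{M\tr C+2\sqrt{(M\tr(C^2)+2\lambda\|C\|W)\,t}+2\|C\|t}{\lambda}+W .
\end{equation}
\end{thm}

\begin{proof}
Let $m(Y)=\EE[E\mid Y]$ and $\bar G=\sum_i\zeta_im(Y_i)^\top$. Note that $\EE[\zeta m(Y)^\top]=0$.

\paragraph{The misspecification.}
We show that $n\|S^{-1}\bar G\|_F^2\le W$ with probability at least $1-e^{-s}$. This is trivial if $b=0$, so we rescale to $b=1$. For $v,p\in\R^N$ with $\|v\|\le1$, and for $h\ge0$, we claim that
\begin{equation}\label{eq:elementary}
\exp\Bigl(\|v\|^2-\frac{\|v-p\|^2}{1+h}\Bigr)\le1+h+2p^\top v+\tfrac54\|p\|^2 .
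\end{equation}
With $y=\|v-p\|^2/(1+h)$, the derivative of the left-hand side in $h$ is $e^{\|v\|^2}ye^{-y}/(1+h)\le1$. So it is enough to consider $h=0$. Put $z=p^\top v$, so that $z^2\le\|p\|^2$. The left-hand side is then at most $g(z):=e^{2z-z^2}$. We have $g(0)=1$ and $g'(0)=2$. With $k=(1-z)^2$, we also have $g''(z)=(4k-2)e^{1-k}\le4e^{-1/2}<5/2$. Taylor's formula proves \eqref{eq:elementary}.

Let $\xi>0$. Start from $H=0$ and $B=\xi nI$, and insert the pairs $(\zeta_i,m(Y_i))$ as in Lemma~\ref{lem:rec}, with $\gamma=5/4$. Given the earlier samples, $h$ has mean at most $M/(\xi n)$. By \eqref{eq:elementary}, each step multiplies the expectation of $e^{T(H,B)}$ by at most
\[
\sup_U\ e^{-\gamma\|U\|_F^2}\bigl(1+M/(\xi n)+\gamma\|U\|_F^2\bigr)\le e^{M/(\xi n)}.
\]
Hence $T(\bar G,S+(\xi+5/4)nI)\le M/\xi+s$ with probability at least $1-e^{-s}$. Comparing eigenvalues as in the proof of Theorem~\ref{thm:main}, we find on this event that
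\[
n\|S^{-1}\bar G\|_F^2\le\lambda^{-2}(\xi+9/4)(M/\xi+s).
\]
For $\xi=\frac32\sqrt{M/s}$, the right-hand side equals $W$.

\paragraph{The conditionally centered part.}
Condition on $Y_1,\dots,Y_n$ with $\lambda>0$. Then $\Delta$ has mean $\bar\Delta=S^{-1}\bar G$, and (H1) gives
\[
\EE\bigl[\exp\bigl(\tr(U^\top(\Delta-\bar\Delta))\bigr)\bigm|Y_1,\dots,Y_n\bigr]\le\exp\bigl(\tfrac12\tr(U^\top S^{-1}UC)\bigr)\qquad\text{for all }U .
\]
Thus Lemma~\ref{lem:quad} applies to the vectorization of $\sqrt n\Delta$, with $\Gamma=C\otimes nS^{-1}$. We have $\tr\Gamma\le M\tr C/\lambda$, $\tr(\Gamma^2)\le M\tr(C^2)/\lambda^2$ and $\|\Gamma\|\le\|C\|/\lambda$. A union bound with the first step gives \eqref{eq:bounded}.
\end{proof}

\begin{rem}[Theorem~\ref{thm:bounded} implies Holler's theorem]
Under (H2) we may take $b=\|\mu\|$. If $C\neq0$, then \eqref{eq:bounded} and the inequality $\sqrt{x+y}\le\sqrt x+y/(2\sqrt x)$ give
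\[
n\cR\le\frac{M\tr C+2\sqrt{M\tr(C^2)t}+2\|C\|t}{\lambda}
+\frac{\|\mu\|^2(M+3\sqrt{Ms}+\frac94s)}{\lambda^2}\Bigl(1+\frac{2\|C\|\sqrt t}{\sqrt{M\tr(C^2)}}\Bigr).
\]
If (H3) also holds, then $\rho\ge1$, and the singular value estimate used in \cite{Holler} gives $\lambda\ge\lambda_0$ with probability at least $1-2e^{-t}$. So \eqref{eq:holler} follows term by term, with $e^{-s}$ in place of $Ne^{-s}$.
\end{rem}

\begin{rem}[Sharpness of $W$]
Let $Y$ be standard Gaussian, and let $X=b$ or $X=-b$ according to whether the modulus of the first coordinate of $Y$ exceeds its median. Then $f_*=0$ and $C=0$. By the central limit theorem, $n\cR$ converges in law to $b^2\chi^2_M$, while $\lambda\to1$. Letting $M\to\infty$ or $s\to\infty$ shows that the coefficient of $\sqrt M$ in $W$ cannot be less than $1$, and that of $\sqrt s$ cannot be less than $\sqrt2$.

The power of $\lambda$ is optimal too. Let $M=N=1$ and $n\ge3$, and let $X$ be a random sign. Let $Y=XV$, where $V$ is independent of $X$ and equals $-\sqrt{n-1}$ with probability $1/n$ and $1/\sqrt{n-1}$ otherwise. Then $f_*=0$, $C=0$ and $b=1$. With probability $(1-1/n)^n\ge1/4$, we have $\lambda=1/(n-1)$ and $n\cR=n(n-1)\ge\lambda^{-2}$.
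\end{rem}

\section{Necessity of the condition}\label{sec:converse}

\subsection{Changes of measure}

Call a bounded function $D$ of $(\zeta,E)$ a \emph{tilt} if $D\ge3/4$ and $\EE D=1$. We write $S_D=\EE[D\zeta\zeta^\top]$ and $G_D=\EE[D\zeta E^\top]$.

\begin{lem}[Tails and entropy]\label{lem:tilt}
Let $D$ be a tilt. If $\cR$ has sub-Gaussian tails with parameter $\kappa$, then
\[
\|S_D^{-1}G_D\|_F^2\le\kappa^2\EE[D\ln D].
\]
If $\cR+\hR$ has sub-Gaussian tails with parameter $\kappa$, then $T(G_D,S_D)$ may be added to the left-hand side.
\end{lem}

\begin{proof}
Let $\mathcal L$ be the error in question, let $L$ be the corresponding left-hand side, and let $K=\EE[D\ln D]$. For $\eta>0$, consider the event
\[
\Omega_n=\Bigl\{\lambda\ge1/2,\quad\mathcal L>L-\eta,\quad\sum_{i=1}^n\ln D(\zeta_i,E_i)\le n(K+\eta)\Bigr\}.
\]
Suppose that the pairs $(\zeta_i,E_i)$ are drawn from the law with density $D$. Then $S/n\to S_D\succeq\frac34I$ and $G/n\to G_D$ almost surely. By \eqref{eq:errors} and the law of large numbers, the probability of $\Omega_n$ tends to $1$.

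Under the original law, it follows that $\PP(\Omega_n)\ge\frac12e^{-n(K+\eta)}>2e^{-n(K+2\eta)}$ for large $n$. Comparing this with \eqref{eq:sg} for $t=n(K+2\eta)$ gives $n(L-\eta)<a+\kappa^2n(K+2\eta)$. Divide by $n$, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

We shall mostly use tilts of the form $D=1-q+q\omega/p$, where $0<q\le1/4$, $0\le\omega\le1$ and $p=\EE\omega>0$. They satisfy
\begin{equation}\label{eq:mixture}
G_D=\frac qp\EE[\omega\zeta E^\top],\qquad S_D\preceq I+\frac qp\EE[\omega\zeta\zeta^\top],\qquad\EE[D\ln D]\le q\ln\Bigl(1+\frac qp\Bigr).
\end{equation}
The last relation follows from $\EE[D\ln D]=(1-q)\EE\ln D+(q/p)\EE[\omega\ln D]$, because $\EE\ln D\le0$ and $D\le1+q/p$.

To use Lemma~\ref{lem:tilt} for $\cR$ alone, we must keep $S_D$ bounded in every direction. The following known reweighting principle does this; compare \cite{SCV}.

\begin{lem}[From first to second moments]\label{lem:core}
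Let $V$ be a square-integrable random vector and $m>0$. Suppose that $\EE|u^\top V|\le m$ for all unit vectors $u$. Then there is a function $\omega$ of $V$ with $0\le\omega\le1$, $\EE\omega\ge1/2$ and $\EE[\omega VV^\top]\preceq4m^2I$.
\end{lem}

\begin{proof}
The matrices $\EE[\omega VV^\top]$ with $0\le\omega\le1$ and $\EE\omega\ge1/2$ form a bounded convex set $\mathcal K$. Let $B\succeq0$ have trace $1$, and let $g$ be an independent standard Gaussian vector. Then
\[
\EE\|B^{1/2}V\|=\sqrt{\pi/2}\;\EE|g^\top B^{1/2}V|\le m\sqrt{\pi/2}=:m' .
\]
The function $\omega=\one\{\|B^{1/2}V\|\le2m'\}$ therefore satisfies $\EE\omega\ge1/2$ and $\tr(B\,\EE[\omega VV^\top])\le2m'^2=\pi m^2$. By the minimax theorem for the bilinear form $(B,K)\mapsto\tr(BK)$, the closure of $\mathcal K$ contains a matrix of norm at most $\pi m^2$. Since $\pi<4$, the claim follows.
\end{proof}

\subsection{The converse theorem}

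\begin{thm}[Sub-Gaussian tails imply admissibility]\label{thm:converse}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item If $\cR+\hR$ has sub-Gaussian tails with parameter $\kappa$, then $6\kappa$ is admissible.
\item If $N=1$ and $\cR$ has sub-Gaussian tails with parameter $\kappa$, then $72\kappa$ is admissible.
\item For any $N$, if $\cR$ has sub-Gaussian tails with parameter $\kappa$, then $c_1\sqrt N\kappa$ is admissible, where $c_1$ is an absolute constant.
\end{enumerate}
\end{thm}

\begin{proof}
We first check the variance condition, and then reduce the other condition to a joint tail bound.

\paragraph{The variance.}
Let $\psi$ be a bounded centered function of $(\zeta,E)$. For small $\eta>0$, the function $D=1+\eta\psi$ is a tilt. It satisfies $G_D=\eta\EE[\psi\zeta E^\top]$ and $\EE[D\ln D]\le\EE[D(D-1)]=\eta^2\EE\psi^2$. Since $S_D\to I$ as $\eta\to0$, Lemma~\ref{lem:tilt} gives
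\[
\|\EE[\psi\zeta E^\top]\|_F^2\le\kappa^2\EE\psi^2 .
\]
This extends to uncentered $\psi$, because $\EE[\zeta E^\top]=0$. Let $\|U\|_F=1$ and $V=\zeta^\top UE$. Choosing $\psi=V\one\{|V|\le k\}$ and letting $k\to\infty$, we obtain $\EE V^2\le\kappa^2$.

\paragraph{A reduction.}
Suppose that there are $K,v>0$ such that
\begin{equation}\label{eq:joint}
\PP(r_U\ge x,\ |E_U|>y)\le Kx^{-2}e^{-y^2/v}\qquad\text{for $\|U\|_F=1$, $x\ge1$ and $y>0$.}
\end{equation}
Then the second condition in \eqref{eq:adm} holds whenever $\sigma^2\ge(K+1)v$, since
\begin{align*}
\EE\bigl[\one\{r_U\ge x\}e^{E_U^2/\sigma^2}\bigr]
&=\PP(r_U\ge x)+\int_0^\infty e^z\,\PP(r_U\ge x,\ E_U^2>\sigma^2z)\,dz\\
&\le x^{-2}\Bigl(1+K\int_0^\infty e^{-Kz}\,dz\Bigr)=2x^{-2}.
\end{align*}

\paragraph{Proof of i).}
Let $\omega=\one\{x\le r_U<2x,\ E_U>y\}$ and $q=1/(4x^2)$. Then $p=\EE\omega\le x^{-2}=4q$. If $p>0$, then \eqref{eq:mixture} gives $\tr(U^\top G_D)\ge qxy$ and $\tr(U^\top S_DU)\le1+4qx^2=2$. Hence
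\[
\frac{qy^2}8\le\frac{(\tr(U^\top G_D))^2}{\tr(U^\top S_DU)}\le T(G_D,S_D)\le\kappa^2q\ln\frac{5q}p .
\]
The second relation is the Cauchy--Schwarz inequality, and the third follows from Lemma~\ref{lem:tilt} and \eqref{eq:mixture}. Thus $p\le\frac54x^{-2}e^{-y^2/(8\kappa^2)}$. Summing over $x,2x,4x,\dots$ and over $\pm U$ gives \eqref{eq:joint} with $K=10/3$ and $v=8\kappa^2$. For these values, $(K+1)v\le(6\kappa)^2$.

\paragraph{Proof of ii).}
Now $U$ is a unit vector $u\in\R^M$. Fix $y>0$ and let
\[
\Pi=\sup\bigl\{x^2\,\PP(r_u\ge x,\ |E_u|>y):\ \|u\|=1,\ x\ge1\bigr\}\le1 .
\]
Suppose that $\Pi>0$. Take $u$ and $x$ that attain at least half of the supremum. After changing the sign of $u$ if necessary, the event $F=\{r_u\ge x,\ E_u>y\}$ satisfies $\PP(F)\ge\Pi/(4x^2)$.

This near-extremal choice controls all other directions on $F$. Indeed, let $w$ be a unit vector and $z\ge1$. On $F\cap\{|w^\top\zeta|\ge z\}$ we have $r_w\ge z$ and $|E_w|=|E|\ge|E_u|>y$. By the definition of $\Pi$,
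\[
\PP(|w^\top\zeta|\ge z\mid F)\le4x^2/z^2,\qquad\text{so}\qquad
\EE\bigl[|w^\top\zeta|\bigm|F\bigr]\le2x+\int_{2x}^\infty\frac{4x^2}{z^2}\,dz=4x .
\]
Apply Lemma~\ref{lem:core} to the conditional law of $\zeta$ given $F$, and set $\omega=0$ outside $F$. With $p=\EE\omega$, we get
\[
\Pi/(8x^2)\le p\le x^{-2},\qquad p^{-1}\EE[\omega\zeta\zeta^\top]\preceq128x^2I .
\]
Choose $q=1/(128x^2)$. By \eqref{eq:mixture}, $S_D\preceq2I$ and $\|G_D\|\ge u^\top G_D\ge qxy$. Lemma~\ref{lem:tilt} then yields
\[
\frac{qy^2}{512}=\frac{(qxy)^2}4\le\|S_D^{-1}G_D\|^2\le\kappa^2q\ln\frac{129q}p .
\]
It follows that $\Pi\le8x^2p\le9e^{-y^2/(512\kappa^2)}$. This is \eqref{eq:joint} with $K=9$ and $v=512\kappa^2$. For these values, $(K+1)v\le(72\kappa)^2$.

\paragraph{Proof of iii).}
The errors $\cR$ and $\hR$ are the sums of the errors for the $N$ coordinates of $X$, and $\lambda$ is the same for all coordinates. By ii), the scale $72\kappa$ is admissible for each coordinate. Apply Theorem~\ref{thm:main} to each coordinate, with $t+\ln N$ in place of $t$, and add the results. This shows that $\cR+\hR$ has sub-Gaussian tails with parameter $300\cdot72\sqrt N\kappa$. Now use i).
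\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:converse} combine as follows.

\begin{cor}[Answer to Question~\ref{q:one}]\label{cor:answer}
For all $M$ and $N$, the error $\cR$ has sub-Gaussian tails if and only if an admissible scale exists. Let $\sigma_*$ be the infimum of the admissible scales, and let $\kappa_*(\mathcal L)$ be the infimum of the parameters for which \eqref{eq:sg} holds. Then
\[
\sigma_*/6\le\kappa_*(\cR+\hR)\le300\,\sigma_* .
\]
If $N=1$, then also $\sigma_*/72\le\kappa_*(\cR)\le300\,\sigma_*$.
\end{cor}

\begin{rem}[Scope of the converse]
The converse uses \eqref{eq:sg} for all $t$, including values much larger than $n$. A bound for a restricted range of confidence levels can hold under weaker conditions. For $N>1$, our upper and lower bounds on $\kappa_*(\cR)$ differ by a factor of order $\sqrt N$, and we do not claim that this factor is sharp.
\end{rem}

\section{Consequences of the main results}\label{sec:cons}

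\subsection{Examples of admissible scales}

\begin{prop}[Sufficient conditions]\label{prop:examples}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item Under the hypotheses of Theorem~\ref{thm:bounded}, with $\|C\|+b^2>0$, the scale given by $\sigma^2=4(\|C\|+b^2)$ is admissible, and $\sigma^2d\le6(\tr C+b^2)$.
\item Suppose that $\EE\exp(\|E\|^2/\tau^2)\le2$, and that for some $k>2$ we have $\EE|u^\top\zeta|^k\le K^k$ for all unit vectors $u$. Then the scale given by $\sigma^2=\frac k{k-2}\tau^2\log_2(2K^2)$ is admissible, and $d\le2$.
\end{enumerate}
\end{prop}

\begin{proof}
For $\|U\|_F=1$, write $p=U^\top\zeta$, so that $\EE\|p\|^2=1$. It suffices to show that
\begin{equation}\label{eq:strong}
\EE\Bigl[\|p\|^2\exp\Bigl(\frac{(p^\top E)^2}{\sigma^2\|p\|^2}\Bigr)\Bigr]\le2,
\end{equation}
where the integrand is $0$ if $p=0$. Indeed, $x\mapsto x(e^{z/x}-1)$ is nonincreasing for $z\ge0$, so \eqref{eq:strong} implies $\EE[r_U^2(e^{E_U^2/\sigma^2}-1)]\le1$. Both conditions in \eqref{eq:adm} follow from this and from $\PP(r_U\ge x)\le x^{-2}$.

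For i), condition on $Y$ and apply \eqref{eq:mgf} with $\theta=\sigma^{-2}$. For $V=p^\top E/\|p\|$, it bounds the conditional expectation of the exponential in \eqref{eq:strong} by $e^{1/2}<2$. For $V=E$, it gives $d\le1+2(\tr C+b^2)/\sigma^2$.

For ii), the triangle inequality shows that the $L^{k/2}$ norm of $\|p\|^2$ is at most $K^2$. H\"older's inequality then gives
\[
\EE\Bigl[\|p\|^2\exp\Bigl(\frac{k-2}k\,\frac{\|E\|^2}{\tau^2}\Bigr)\Bigr]\le2K^2 .
\]
Apply Jensen's inequality under the probability measure $\|p\|^2d\PP$, with the power $1/\log_2(2K^2)\le1$. This yields $\EE[\|p\|^2\exp(\|E\|^2/\sigma^2)]\le2$, and hence \eqref{eq:strong}. The same argument with $\|\zeta\|^2/M$ in place of $\|p\|^2$ gives $d\le1+\ln2$.
\end{proof}

\begin{rem}[The tails of $E$ alone do not decide]
Let $M=N=1$ and $\EE Y^2=1$. Let $X=\pm g(Y)$ with an independent fair sign, so that $E=X$.

If $Y$ is uniform on $[-\sqrt3,\sqrt3]$ and $g(y)=|y|^{-1/3}$, then $E$ has no third moment. Yet $\zeta E$ is bounded, so an admissible scale exists and least squares has sub-Gaussian tails.

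Suppose instead that $\PP(|Y|\ge x)$ is of order $x^{-2}(\ln x)^{-3}$ as $x\to\infty$, and that $g(y)^2=\ln(2+|y|)$. Then $E$ is sub-Gaussian and $\zeta E$ has finite variance. But $x^2\EE[\one\{|Y|\ge x\}e^{E^2/\sigma^2}]\to\infty$ for every $\sigma$. By Corollary~\ref{cor:answer}, least squares does not have sub-Gaussian tails.
\end{rem}

\subsection{The number of samples}

\begin{cor}[General model]\label{cor:samples}
Let $\sigma$ be admissible, let $L$ be as in Lemma~\ref{lem:lower} for $\eta=1/4$, and suppose that $\tr C_{EE}>0$. Let $\varepsilon>0$ and $\delta\in(0,1)$. If
\[
n\ge\max\Bigl\{1296\,L\bigl(M+\ln(3/\delta)\bigr),\ 8\cdot10^4\,\frac{\sigma^2(Md+\ln(3/\delta))}{\varepsilon\tr C_{EE}}\Bigr\},
\]
then $\mathrm{MSE}(\hat f)\le(1+\varepsilon)\tr C_{EE}$ with probability at least $1-\delta$.
\end{cor}

\begin{proof}
Take $t=\ln(3/\delta)$. Lemma~\ref{lem:lower} gives $\lambda\ge1/2$ with probability at least $1-\delta/3$. Now apply Theorem~\ref{thm:main}.
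\end{proof}

Our last result has hypotheses only on the prior and the noise. It includes the example from the introduction for which (H2) fails.

\begin{cor}[Sub-Gaussian prior and noise]\label{cor:inverse}
Let $Y=AX+Z$, where $X$ and $Z$ are independent and centered, with invertible covariance matrices $C_{XX}$ and $C_{ZZ}$. Suppose that $C_{XX}^{-1/2}X$ and $C_{ZZ}^{-1/2}Z$ are $\rho$-sub-Gaussian. There is an absolute constant $c_2$ such that, for every $A$,
\[
n\ge c_2\,\rho^2\ln(2\rho)\bigl(M+\ln(3/\delta)\bigr)(1+1/\varepsilon)
\]
implies that $\mathrm{MSE}(\hat f)\le(1+\varepsilon)\tr C_{EE}$ with probability at least $1-\delta$.
\end{cor}

\begin{proof}
By independence, every linear functional $V$ of $(X,Z)$ satisfies $\EE e^V\le\exp(\rho^2\EE V^2/2)$. Both $E$ and $\zeta$ are linear in $(X,Z)$. Therefore \eqref{eq:mgf}, with $\Gamma=\rho^2C_{EE}$, shows that $\EE\exp(\|E\|^2/\tau^2)\le2$ for $\tau^2=4\rho^2\tr C_{EE}$.

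For unit vectors $u$, we have $\PP(|u^\top\zeta|\ge z)\le2e^{-z^2/(2\rho^2)}$. Integration gives $\EE(u^\top\zeta)^4\le(2\rho)^4$ and $\EE((u^\top\zeta)^2-L)_+\le4\rho^2e^{-L/(2\rho^2)}$. By Proposition~\ref{prop:examples}~ii) with $k=4$, Corollary~\ref{cor:samples} applies with
\[
\sigma^2=8\rho^2\log_2(8\rho^2)\tr C_{EE},\qquad d\le2,\qquad L=2\rho^2\ln(16\rho^2).
\]
Since $\rho\ge1$, both logarithms are at most a constant multiple of $\ln(2\rho)$.
\end{proof}

\end{document}
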